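\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\G{\mathbb{G}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cW{\mathcal{W}}
\def\cZ{\mathcal{Z}}
\def\KL{D_{\mathrm{KL}}}
\def\gen{\mathrm{gen}}
\def\bp{\mathrm{bp}}
\def\one{\mathbf{1}}

\title{Bootstrap Privacy and the Adaptive Composition of\\ Generalization for Max-Entropy Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization does not, in general, survive the adaptive reuse of data. We show that it does for max-entropy mechanisms, that is, for posterior sampling with any prior and any additive loss. Suppose each mechanism in an adaptively chosen sequence has a distribution-free bound on its expected generalization gap when run alone on $n$ iid records, and these bounds sum to $\epsilon$. Then any event selected from the results that has probability at most $p$ on fresh data has probability at most $e^{n\epsilon}p^{1/4}$ on the reused data. No boundedness, tail or complexity assumption is needed. The proof goes through Bootstrap Privacy, a relaxation of differential privacy that is closed under post-processing and composes adaptively. For max-entropy mechanisms it is implied by generalization, and for bounded losses the two are equivalent up to a constant factor. We also show that On-Average KL-Privacy fails to compose even within this class, and that the composition theorem fails for general mechanisms, for a single distribution, and with mutual information in place of the generalization gap.

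\medskip\noindent\textbf{Keywords:} differential privacy, generalization, adaptive data analysis, posterior sampling, bootstrap, max-information
\end{abstract}

\section{Introduction}

A data set is rarely analyzed once. A statistician fits a model, inspects the fit, revises the prior or the loss, and fits again. Guarantees proved for each step in isolation say nothing about the whole process. Differential privacy \cite{DMNS} repairs this, because it is preserved by adaptive composition and implies generalization with high probability \cite{DFHPRR1,BNSSSU}. But many procedures that generalize well do not satisfy it with any useful parameter.

Wang, Lei and Fienberg \cite{WLF} asked for a weaker notion of privacy that is equivalent to generalization. They proposed On-Average KL-Privacy and proved that it equals the expected generalization gap of any \emph{MaxEnt mechanism}, an algorithm that samples $h$ with density proportional to
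\[
\exp\Big(-\sum_{i=1}^n\ell(z_i,h)\Big)\,\pi(h).
\]
They also stated an adaptive composition lemma. Together, these would say that posterior sampling needs no protection against adaptivity beyond generalizing in the ordinary sense. However, as Feldman and Steinke \cite{FS} noted, On-Average KL-Privacy does not compose adaptively. Nissim et al.\ \cite{NSSSU} then showed that, for general algorithms, even generalization that is robust to post-processing does not compose. This leaves the following question.
\begin{itemize}
\item If each of several MaxEnt mechanisms generalizes when run alone, does an adaptive sequence of them generalize, and is there a composable notion of privacy that explains why?
\end{itemize}
We answer both parts affirmatively. \emph{Bootstrap Privacy} replaces the neighboring data set in the definition of differential privacy by a geometric mean over bootstrap resamples. For a MaxEnt mechanism, the Bootstrap Privacy parameter is at most the distribution-free expected generalization gap. When the loss is bounded, the two agree up to a factor that depends only on its range (Theorem~\ref{thm:equiv}). Bootstrap Privacy composes adaptively and yields exponential tail bounds. A guarantee \emph{in expectation, for one loss and one run} therefore becomes a guarantee \emph{with high probability, for every query, after adaptive reuse} (Theorem~\ref{thm:main}). The mechanisms are not modified in any way.

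\paragraph{Related work:}
The closest stability notions are the leave-one-out KL stability of Feldman and Steinke \cite{FS} and Blanc's leave-many-out version \cite{Blanc}. Both compose adaptively and bound mutual information. Bootstrap Privacy is a pointwise form of Blanc's idea. Comparing an algorithm with one run on a random subsample also underlies data-dependent priors \cite{Negrea}. In these works, stability is verified separately for each mechanism. Here it is deduced from generalization. Ligett and Shenfeld \cite{LS19} give a stability notion that is necessary and sufficient for adaptive generalization, but their composition theorem requires stability under every posterior that earlier answers can induce. Our hypothesis concerns iid data only.

Aminian et al.\ \cite{Aminian} express the gap of one MaxEnt mechanism as the sum of a mutual information term and a lautum information term. The resulting bound on mutual information, already in \cite{WLF}, controls an event of fresh probability $p$ only at level $O((n\epsilon+1)/\log(1/p))$; see \cite{BMNSY}. To our knowledge, the bound $e^{n\epsilon}p^{1/4}$ is new even for one mechanism. Our transfer argument is a form of Finner's inequality \cite{Finner}, which we prove directly.

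\section{Symbols and Notation}

A data set is $Z=(z_1,\dots,z_n)\in\cZ^n$ with $n\ge2$, and $\hat\cD_Z$ is its empirical distribution. An algorithm $\cA$ is a Markov kernel from $\cZ^n$ to a space $\cH$. All functions are jointly measurable and all logarithms are natural.

A MaxEnt mechanism is specified by a $\sigma$-finite measure $\pi$ on $\cH$ and a real-valued loss $\ell$, which includes any inverse temperature. Its output has $\pi$-density
\[
p(h|Z)=\frac{e^{-\cL(Z,h)}}{K(Z)},\qquad \cL(Z,h)=\sum_{i=1}^n\ell(z_i,h),
\]
where we assume only that $0<K(Z)<\infty$ for every $Z$. Its \emph{on-average generalization error} under $\cD$ is
\[
\gen(\cA,\cD)=\E\big[\ell(z',h)-\ell(z_1,h)\big],\qquad (Z,z')\sim\cD^{n+1},\quad h\sim\cA(Z).
\]
We write $\gen(\cA)$ for the supremum over finitely supported $\cD$. With $Z'=(z',z_2,\dots,z_n)$, the integrand equals $\log\frac{p(h|Z)}{p(h|Z')}+\log\frac{K(Z)}{K(Z')}$. So whenever $\cD$ is finitely supported or $\ell$ is bounded, the expectation exists and
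\begin{equation}\label{eq:wlf}
\gen(\cA,\cD)=\E\,\KL\big(\cA(Z)\,\|\,\cA(Z')\big)\in[0,\infty].
\end{equation}
The right side is the \emph{On-Average KL-Privacy} of $\cA$ under $\cD$, and \eqref{eq:wlf} is the main theorem of \cite{WLF}.

In an \emph{adaptive analysis}, round $t=1,\dots,k$ draws $h_t\sim\cA_t(Z)$, where the algorithm $\cA_t$ is chosen as a function of the history $h_{<t}$. The output is the \emph{transcript} $h=(h_1,\dots,h_k)$. The analyst's own coins can be treated as a MaxEnt round with zero loss.

Finally, $\sigma$ is a uniformly random map $[n]\to[n]$, and $Z^\sigma=(z_{\sigma(1)},\dots,z_{\sigma(n)})$ is a bootstrap resample. Each index is missed by $\sigma$ with probability
\[
\theta=(1-1/n)^n\ge 1/4 .
\]
For $x_\sigma\ge0$, the geometric mean is $\G_\sigma x_\sigma=\exp(\E_\sigma\log x_\sigma)$. H\"older's inequality states that $\int\G_\sigma g_\sigma\le\G_\sigma\int g_\sigma$ for nonnegative functions $g_\sigma$.

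\section{Main Results}

Differential privacy asks that no outcome be much more likely on $Z$ than on a neighbor of $Z$. We ask that no outcome be much more likely on $Z$ than on a typical resample, which omits about a third of the records.

\begin{defi}[Bootstrap Privacy]
An algorithm $\cA$ has \emph{cost} $c$ at $Z$, with \emph{witness} algorithm $\cW$, if for every measurable $H\subseteq\cH$,
\begin{equation}\label{eq:set}
\P(\cA(Z)\in H)\le e^{c}\,\G_\sigma\,\P(\cW(Z^\sigma)\in H).
\end{equation}
It is \emph{$\epsilon$-Bootstrap Private} if it has cost $n\epsilon$ at every $Z$ with $\cW=\cA$. The smallest such $\epsilon$ is denoted $\bp(\cA)$.
\end{defi}

Other witnesses will be used only in Section~\ref{sec:connections}. The definition has two useful reformulations.

\begin{lem}[Equivalent forms]\label{lem:forms}
Fix $Z$, and let $p$ and $q_\sigma$ be densities of $\cA(Z)$ and $\cW(Z^\sigma)$ with respect to a common measure. The following are equivalent:
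\begin{enumerate}
\item[(i)] inequality \eqref{eq:set} holds for all $H$;
\item[(ii)] $p\le e^c\,\G_\sigma q_\sigma$ almost everywhere;
\item[(iii)] $\E\,\G_\sigma f_\sigma(\cA(Z))\le e^c\,\G_\sigma\,\E f_\sigma(\cW(Z^\sigma))$ for all families of bounded functions $f_\sigma\ge0$.
\end{enumerate}
\end{lem}

Proofs not given in the text are in the Appendix.

\subsection{Equivalence with generalization}

For a MaxEnt mechanism, define
\[
J(Z)=\E_\sigma\log K(Z^\sigma)-\log K(Z).
\]

\begin{thm}[Bootstrap Privacy $\Leftrightarrow$ Generalization]\label{thm:equiv}
Let $\cA$ be a MaxEnt mechanism.
\begin{enumerate}
\item[(a)] The smallest cost of $\cA$ at $Z$ with witness $\cA$ is $J(Z)$, and $0\le J(Z)\le n\,\gen(\cA,\hat\cD_Z)$. In particular,
\[
\bp(\cA)\le\gen(\cA).
\]
\item[(b)] If $\ell$ takes values in an interval of length $\gamma$, then $n\,\gen(\cA,\cD)\le48(2+\gamma)\,\E_{Z\sim\cD^n}J(Z)$ for every $\cD$. In particular,
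\[
\gen(\cA)\le48(2+\gamma)\,\bp(\cA).
\]
\end{enumerate}
\end{thm}

Part (a) turns an average over iid data into a statement about every data set and every output. It rests on two facts. A resample of any data set is an iid sample from some distribution. Also, the log-likelihood ratio between $Z$ and $Z^\sigma$ has the same mean over $\sigma$ at every output $h$. Part (b) is proved by comparing the duplication of records with a small stretch of their centered losses.

\begin{remark}[The range of the loss]
The factor $\gamma$ in (b) is necessary. Take $\cZ=\cH=\{0,1\}$, counting measure $\pi$ and $\ell(z,h)=\gamma zh$. Then $1\le K\le2$, so $\bp(\cA)\le(\log2)/n$. Under $\cD=\mathrm{Bernoulli}(1/n)$ we have $\E h\ge\theta/2$ and $\E[h\sum_iz_i]\le e^{-\gamma}$, so $\gen(\cA)\ge\gamma(1/8-e^{-\gamma})/n$. Section~\ref{sec:info} gives a converse for unbounded subgaussian losses.
\end{remark}

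\subsection{Properties shared with differential privacy}

The next three lemmas hold for arbitrary algorithms.

\begin{lem}[Post-processing]
For every randomized map $g$, $\bp(g\circ\cA)\le\bp(\cA)$.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:forms}(iii) with $f_\sigma(h)=\P(g(h)\in H)$.
\end{proof}

\begin{lem}[Omitting larger groups]\label{lem:group}
Let $\cA$ be $\epsilon$-Bootstrap Private. Then \eqref{eq:set} holds with $\cW=\cA$ and $c=jn\epsilon$ when $\sigma$ is replaced by a composition of $j$ independent uniform maps. Such a composition misses each index with probability $\theta_j\ge1-\frac1n-\frac3{j+3}$.
\end{lem}

\begin{lem}[Adaptive composition]\label{lem:comp}
Consider an adaptive analysis $\cA$ in which $\cA_t$ has cost $c_t(Z,h_{<t})$ at $Z$, with a witness $\cW_t$ that depends only on $h_{<t}$. Let $c(Z,h)=\sum_tc_t(Z,h_{<t})$, and let $\cW$ be the adaptive analysis that runs the witnesses. Then for every $Z$ and all bounded $f_\sigma\ge0$,
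\begin{equation}\label{eq:comp}
\E_{h\sim\cA(Z)}\Big[e^{-c(Z,h)}\,\G_\sigma f_\sigma(h)\Big]\le\G_\sigma\,\E f_\sigma(\cW(Z^\sigma)).
\end{equation}
In particular, if $\sum_t\bp(\cA_t)\le\epsilon$ along every history, then $\bp(\cA)\le\epsilon$.
\end{lem}

\subsection{Generalization under adaptive composition}

\begin{thm}[Transfer]\label{thm:transfer}
Suppose that \eqref{eq:comp} holds and that $z_1,\dots,z_n$ are independent, not necessarily identically distributed. Let $v\ge0$ satisfy $\E_Z\,v(h,Z)\le1$ for each fixed $h$. Then, with $h\sim\cA(Z)$,
\begin{equation}\label{eq:transfer}
\E\Big[e^{-c(Z,h)}\,v(h,Z)^{\theta}\Big]\le1 .
\end{equation}
If $\cA$ is $\epsilon$-Bootstrap Private, then also $\E\,v(h,Z)^{\theta_j}\le e^{jn\epsilon}$ for every $j\ge1$.
\end{thm}

We can now state the main result, which does not mention Bootstrap Privacy.

\begin{thm}[Generalization composes]\label{thm:main}
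Let $h$ be the transcript of an adaptive analysis in which every $\cA_t$ is a MaxEnt mechanism and $\sum_t\gen(\cA_t)\le\epsilon$ along every history. Let the records be independent.
\begin{enumerate}
\item[(a)] If the events $E_h\subseteq\cZ^n$ satisfy $\P(Z\in E_h)\le p$ for each fixed $h$, then for the transcript $h$ computed from $Z$,
\[
\P(Z\in E_h)\le e^{n\epsilon}\,p^{1/4}.
\]
More generally, this probability is at most $e^{jn\epsilon}p^{\theta_j}$ for every $j\ge1$.
\item[(b)] If $Z\sim\cD^n$, and for each $h$ the function $q_h$ is $s^2$-subgaussian under $\cD$, then with probability at least $1-\delta$,
\[
\Big|\frac1n\sum_{i=1}^nq_h(z_i)-\E_{z\sim\cD}\,q_h(z)\Big|\le s\sqrt{8\Big(\epsilon+\frac{\log(2/\delta)}n\Big)} .
\]
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem~\ref{thm:equiv}(a) and Lemma~\ref{lem:comp}, the analysis is $\epsilon$-Bootstrap Private. For (a) we may assume $0<p\le1$. Apply Theorem~\ref{thm:transfer} with $v=\one\{Z\in E_h\}/p$. For (b), a deviation larger than $u$ has probability at most $p=2e^{-nu^2/(2s^2)}$ for fixed $h$. Substitute this in (a).
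\end{proof}

\begin{remark}[Sharpness]
The rate $\sqrt\epsilon$ in (b) is attained in one round. Take $\cZ=[n^3]$, uniform $\pi$ on $\cH=\{\pm1\}^{\cZ}$, and $\ell(z,h)=-\gamma h(z)$ with $\gamma=\sqrt\epsilon\le1$. Given $Z$, the value $h(x)$ has mean $\tanh(\gamma N_x)$, where $N_x$ is the number of occurrences of $x$. Replacing one record moves this mean by at most $\gamma$, so $\gen(\cA)\le\gamma^2=\epsilon$. Under the uniform distribution, the query $q_h=h$ has expected bias at least $\tanh\gamma-\gamma/n^2\ge\sqrt\epsilon/2$.
\end{remark}

\begin{remark}[A budget measured on the data]\label{rem:path}
Inequality \eqref{eq:transfer} holds for any adaptive sequence of MaxEnt mechanisms with $c=\sum_tJ_t(Z)$, where $J_t$ belongs to the mechanism actually run in round $t$. By Markov's inequality, with probability at least $1-\delta$,
\[
\log v(h,Z)\le4\Big(\sum_tJ_t(Z)+\log\frac1\delta\Big).
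\]
Each $J_t(Z)/n$ is at most $\gen(\cA_t,\hat\cD_Z)$, which is Efron's bootstrap estimate of optimism \cite{Efron}. The sum of these estimates is thus a valid finite-sample account of the overfitting in the whole analysis.
\end{remark}

\begin{remark}[What is kept private]
Suppose each record contains an independent uniform secret bit, and an adversary sees the transcript and everything else in the data. By Theorem~\ref{thm:main}(a) and Hoeffding's inequality, with probability at least $1-\delta$ the fraction of bits guessed correctly is at most $\frac12+\sqrt{2(\epsilon+\log(1/\delta)/n)}$. This protection is aggregate. It does not cover one record against an adversary who knows all the others, and Proposition~\ref{prop:limits}(a) shows that this limitation is unavoidable.
\end{remark}

\subsection{Posterior sampling as a bootstrap fixed point}

The MaxEnt class is usually motivated by a variational principle. It is also exactly the class for which Lemma~\ref{lem:forms}(ii) can hold with equality.

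\begin{prop}\label{prop:fixed}
Let $\cA$ have finite, everywhere positive densities $p(h|Z)$ with respect to $\pi$. Then $\cA$ is a MaxEnt mechanism if and only if, for some such choice of densities, the ratio $p(h|Z)/\G_\sigma p(h|Z^\sigma)$ does not depend on $h$.
\end{prop}

\section{Max-Information and Mutual Information}\label{sec:info}

Recall from \cite{DFHPRR2} that $I_\infty^\beta(Z;h)\le\kappa$ means $\P((Z,h)\in O)\le e^\kappa\,\P((\tilde Z,h)\in O)+\beta$ for all events $O$, where $\tilde Z$ is an independent copy of $Z$.

\begin{cor}\label{cor:info}
Let the records be independent, and let $h$ be the output of an $\epsilon$-Bootstrap Private algorithm, such as the transcript in Theorem~\ref{thm:main}. Then for all $\beta\in(0,1)$,
\[
I(Z;h)\le4n\epsilon,\qquad I_\infty^\beta(Z;h)\le4\big(n\epsilon+\log(1/\beta)\big).
\]
\end{cor}

For one MaxEnt mechanism, \cite{WLF} proved $I(Z;h)\le n\,\gen(\cA,\cD)$. The first bound extends the distribution-free form of this inequality to any number of adaptive rounds, at the price of a factor $4$. The same paper showed that pure max-information bounds generalization error. The second bound is a converse in terms of approximate max-information. Combining the first bound with \cite{RZ,XR} also gives $\gen(\cA,\cD)\le s\sqrt{8\,\bp(\cA)}$ whenever every $\ell(\cdot,h)$ is $s^2$-subgaussian under $\cD$.

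One might hope to assume only small mutual information in each round. Proposition~\ref{prop:limits}(c) shows that this does not suffice, even for MaxEnt mechanisms.

\section{Connections to Other Relaxations of DP}\label{sec:connections}

Table~\ref{tab} compares Bootstrap Privacy with earlier notions. Bounds on KL divergence cannot give exponential tails on their own: an algorithm that applies randomized response to all records with probability $\eta$, and otherwise outputs nothing, has KL parameter $O(\eta)$ and overfits with probability about $\eta$. The negative entries in the last column are explained in Section~\ref{sec:examples}.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c|c}
\hline
Definition & Compares $Z$ with & Composes & Exponential & Implied by $\gen$\\
 & & adaptively & tails & for MaxEnt\\\hline
Pure DP \cite{DMNS} & one record replaced & yes & yes & no\\
KL-Privacy \cite{BD,BNSSSU} & one record replaced & yes & no & no\\
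Leave-one-out KL \cite{FS} & one record removed & yes & no & no\\
On-Average KL \cite{WLF} & one record redrawn & no & no & yes\\
Bootstrap Privacy & a resample of $Z$ & yes & yes & yes\\\hline
\end{tabular}
\caption{Privacy and stability notions and their properties.}\label{tab}
\end{table}

With other witnesses, the same accounting covers two further tools of adaptive data analysis.

\begin{lem}[Short outputs and subsampling]\label{lem:witness}
Let $\cA$ have $r$ possible outputs. Then it has cost $\log r$ at every $Z$, with a suitable witness. If $\cA$ applies a function to $w\le n$ records drawn with replacement from $Z$, it has cost $w(r-1)/n$ at every $Z$, with a suitable witness.
\end{lem}

These costs match the description-length bound of \cite{DFHPRR2} and Blanc's bound on mutual information for sampling without replacement \cite{Blanc}. Blanc also uses a smoothed witness. By Lemma~\ref{lem:comp} and Theorem~\ref{thm:transfer}, such steps can be interleaved with posterior sampling in any order, with additive costs and exponential tails. In contrast, a short output followed by an approximately differentially private step can reveal the entire data set \cite{RRST}.

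\section{Examples}\label{sec:examples}

Our first example is uniform convergence. For any prior, $\gen(\cA,\cD)$ is at most twice the Rademacher complexity of the loss class. Suppose $\ell((x,y),h)=\phi(y,\langle h,x\rangle)$, where $\phi$ is $1$-Lipschitz in its second argument and $h,x$ lie in the unit ball of a Hilbert space. Then $\gen(\cA)\le2/\sqrt n$ by symmetrization and contraction. Theorem~\ref{thm:main} allows $o(\sqrt n)$ adaptive rounds, with the features, the loss and the prior redesigned in each round.

Notions based on changing one record can give a constant parameter here after a single round. Let $\cZ=\cH=\{0,1\}$, take a half-integer $a$, and define the \emph{threshold test} by counting measure $\pi$ and
\begin{equation}\label{eq:threshold}
\ell(z,h)=-\gamma h\,(z-a/n).
\end{equation}
Let $\gamma=1$, $n$ odd and $a=n/2$. Every data set with $\sum_iz_i=a\pm\frac12$ has more than $n/2$ neighbors on the other side of $a$, and each of these changes $\P(h=1)$ by a constant. So the DP, KL and leave-one-out KL parameters are all bounded away from zero.

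Our second example is the release of $\frac1n\sum_ig_t(z_i)+N(0,\tau_t^2I)$ for adaptively chosen vector-valued $g_t$, as in noisy gradient descent. This is a MaxEnt mechanism with $\ell(z,h)=\|h-g_t(z)\|^2/(2n\tau_t^2)$. Here $J_t(Z)=V_t/(2n\tau_t^2)$, where $V_t$ is the trace of the empirical covariance of $g_t$. Remark~\ref{rem:path} gives a high-probability guarantee in terms of the variances observed along the trajectory, with no assumption on the $g_t$. Variance-based guarantees for Gaussian noise were developed in \cite{FS,SL23}.

The last examples mark the limits of Theorem~\ref{thm:main}. Bounds on a second-round mechanism hold for every output of the first round.

\begin{prop}[Limits of composition]\label{prop:limits}
The following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] There is an adaptive sequence of MaxEnt mechanisms on $\{0,1\}^n$ with $\sum_t\gen(\cA_t)=o(1)$ whose transcript determines $\sum_iz_i$ with probability at least $3/4$. Its On-Average KL-Privacy under the uniform distribution is at least $1/4$.
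\item[(b)] There are two symmetric algorithms, each $o(1)$-On-Average KL-Private under every distribution, whose adaptive composition publishes all the records with probability $1-o(1)$ when the data are uniform.
\item[(c)] The same conclusion holds for two MaxEnt mechanisms, each with generalization error $o(1)$ under the uniform distribution and mutual information $O(\log^2n)$ under every iid distribution.
\end{enumerate}
\end{prop}

Part (a) shows that the on-average half of the composition lemma in \cite{WLF} fails even for MaxEnt mechanisms that generalize under every distribution. The proof given there moves a supremum over histories outside the expectation over data; its worst-case half is unaffected. Part (a) also shows that any notion which composes additively, and is at most a constant times $\gen$ on MaxEnt mechanisms, must permit the release of an exact count. Part (b) shows that the additive MaxEnt form cannot be dropped. Part (c) shows that generalization under the true distribution alone is not enough.

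\section{Conclusion}

For posterior sampling, distribution-free generalization in expectation already implies generalization with high probability under arbitrary adaptive reuse of the data. Bootstrap Privacy accounts for this. It is defined for all algorithms, is preserved by post-processing and adaptive composition, and is equivalent to generalization for MaxEnt mechanisms with bounded loss. We have not determined the best constants in Theorem~\ref{thm:equiv}(b) and Corollary~\ref{cor:info}. It would also be interesting to know which other classes of algorithms allow generalization to compose.

\appendix
\section{Proofs of technical results}

\begin{proof}[Proof of Lemma~\ref{lem:forms}]
If (ii) holds, H\"older's inequality gives
\[
\int p\,\G_\sigma f_\sigma\le e^c\int\G_\sigma(q_\sigma f_\sigma)\le e^c\,\G_\sigma\int q_\sigma f_\sigma,
\]
which is (iii). Taking $f_\sigma=\one_H$ in (iii) gives (i).

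Assume (i). For positive weights $a_\sigma$, the AM--GM inequality gives $\G_\sigma x_\sigma\le\E_\sigma[a_\sigma x_\sigma]/\G_\sigma a_\sigma$. Applying this to the right side of \eqref{eq:set} yields an inequality between measures, so
\[
p\le e^c\,\E_\sigma[a_\sigma q_\sigma]/\G_\sigma a_\sigma\quad\text{almost everywhere.}
\]
Outside one null set this holds for all rational weights, and hence by continuity for all positive weights. At each remaining point $h$, take $a_\sigma=1/(q_\sigma(h)+\eta)$ and let $\eta\downarrow0$. This gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}(a)]
Each record appears once on average in $Z^\sigma$, so $\E_\sigma\cL(Z^\sigma,h)=\cL(Z,h)$. Therefore
\begin{equation}\label{eq:identity}
p(h|Z)=e^{J(Z)}\,\G_\sigma\,p(h|Z^\sigma)\qquad\text{for every }h.
\end{equation}
By Lemma~\ref{lem:forms}, the smallest cost is $J(Z)$. Taking $H=\cH$ in \eqref{eq:set} shows that $J(Z)\ge0$.

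For the upper bound, write
\[
0\le\KL\big(\cA(Z^\sigma)\|\cA(Z)\big)=\E_{h\sim\cA(Z^\sigma)}\big[\cL(Z,h)-\cL(Z^\sigma,h)\big]-\log\frac{K(Z^\sigma)}{K(Z)}.
\]
We have
\[
\cL(Z,h)-\cL(Z^\sigma,h)=\sum_{i=1}^n\frac1n\sum_{j=1}^n\big[\ell(z_j,h)-\ell(z_{\sigma(i)},h)\big].
\]
Each bracket has an integrable negative part under $\cA(Z^\sigma)$, as in the derivation of \eqref{eq:wlf}. The resample $Z^\sigma$ has law $\hat\cD_Z^{\,n}$, and the average over $j$ is an expectation over a fresh draw from $\hat\cD_Z$. Since $\cA$ is symmetric in the records, averaging over $\sigma$ gives $0\le n\,\gen(\cA,\hat\cD_Z)-J(Z)$.
\end{proof}

For part (b) we need a two-point inequality. For a probability measure $\nu$ on $\cH$, write $\nu(f)=\int f\,d\nu$. For bounded $u$, let $\nu_u$ be the probability measure proportional to $e^u\nu$.

\begin{lem}\label{lem:twopoint}
Let $X,Y$ be iid random functions on $\cH$ with $\E X(h)=0$, $|X(h)|\le\gamma$ and $|X(h)-Y(h)|\le\gamma$ for all $h$. Let $\lambda=1/(12(2+\gamma))$. Then for every probability measure $\nu$,
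\[
\E\log\nu\big(e^{(1+\lambda)(X+Y)}\big)\le\E\log\nu\big(e^{2X}\big).
\]
\end{lem}

\begin{proof}
Put $\varphi(s)=\E\log\nu(e^{s(X+Y)})$ and $\Delta=\E\log\nu(e^{2X})-\varphi(1)$. Since $\varphi$ is convex, it suffices to prove $\lambda\varphi'(1+\lambda)\le\Delta$.

\emph{Step 1: $\varphi'(1+\lambda)\le\frac32\varphi'(1)$.} Let $X'$ be another independent copy, and let $U_t=Y+tX+(1-t)X'$. By symmetry and centering,
\begin{align*}
\varphi'(s)=2\,\E\,\nu_{s(X+Y)}(X)
&=\E\big[(\nu_{s(X+Y)}-\nu_{s(X'+Y)})(X-X')\big]\\
&=s\,\E\int_0^1\mathrm{Var}_{\nu_{sU_t}}(X-X')\,dt .
\end{align*}
Since $|U_t|\le2\gamma$, the density of $\nu_{(1+\lambda)U_t}$ with respect to $\nu_{U_t}$ is at most $e^{4\lambda\gamma}$. A variance is a minimum of mean squared deviations, so it grows by at most this factor. Finally, $(1+\lambda)e^{4\lambda\gamma}\le e^{1/3}<3/2$.

\emph{Step 2: passing to Hellinger distance.} Let $P=\nu_{X+Y}$ and $P'=\nu_{X'+Y}$, and write $d^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The function $x=\log(dP/dP')$ equals $X-X'$ up to an additive constant, and $|x|\le2\gamma$. The formula in Step 1 gives $\varphi'(1)=\E\int(e^x-1)x\,dP'$. Using $y\coth y\le1+|y|$,
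\[
(e^x-1)x=(e^{x/2}-1)^2\,x\coth(x/4)\le(4+|x|)(e^{x/2}-1)^2 .
\]
Hence $\varphi'(1)\le(4+2\gamma)\,\E\,d^2(P,P')$.

\emph{Step 3: $\E\,d^2(P,P')\le4\Delta$.} Let $\Lambda(t)=\log P(e^{t(X-Y)})$. The inequality $d^2(P,Q)\le-2\log\int\sqrt{dP\,dQ}$ gives
\[
d^2(P,\nu_{2X})\le\Lambda(1)-2\Lambda(\tfrac12),\qquad d^2(P,\nu_{2Y})\le\Lambda(-1)-2\Lambda(-\tfrac12).
\]
By convexity, $\Lambda(\frac12)+\Lambda(-\frac12)\ge2\Lambda(0)=0$. Also $\E\Lambda(1)=\E\Lambda(-1)=\Delta$. The two left sides have the same expectation, so $\E\,d^2(P,\nu_{2Y})\le\Delta$. The same bound holds for $P'$, and the triangle inequality through $\nu_{2Y}$ proves the claim.

Combining the steps, $\lambda\varphi'(1+\lambda)\le\lambda\cdot\frac32\cdot(4+2\gamma)\cdot4\Delta=\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}(b)]
Let $Z\sim\cD^n$, $R(h)=\E_{z\sim\cD}\,\ell(z,h)$ and $X_i=R-\ell(z_i,\cdot)$. For $a\in\mathbb R^n$, define
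\[
F(a)=\E\log\int\exp\Big(\sum_ia_iX_i-nR\Big)d\pi .
\]
The loss is bounded, so $\pi$ is finite and $F$ is finite and differentiable. It is also convex and symmetric. At the all-ones vector $\one$,
\[
\partial_iF(\one)=\E\,\E_{h\sim\cA(Z)}X_i(h)=\gen(\cA,\cD)\ge0 .
\]
Let $w_i=|\sigma^{-1}(i)|$. Since $\sum_iw_i=n$, we have $\E J(Z)=\E_\sigma F(w)-F(\one)$.

Fix $w$. Let $m\le n-1$ be its number of zeros, and put $r=\min(m,\lfloor n/2\rfloor)$, so that $2r\ge m$. Let $u$ have $r$ entries equal to $2$, $r$ entries equal to $0$, and the rest equal to $1$. We claim that $w$ majorizes $u$. The positive entries of $w$ exceed $1$ by integers whose total is $m$. So for $j\le n-m$, the $j$ largest entries of $w$ sum to at least $j+\min(j,m)$, and for larger $j$ they sum to $n$. The $j$ largest entries of $u$ sum to at most $\min\{j+\min(j,r),n\}$. This proves the claim, and since $F$ is convex and symmetric, $F(w)\ge F(u)$.

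Now pair each entry $2$ of $u$ with an entry $0$. Replace the pairs $(2,0)$ by $(1+\lambda,1+\lambda)$, one at a time. No replacement increases $F$: condition on the other $X_i$, absorb them into $\nu$, and apply Lemma~\ref{lem:twopoint}. The final vector is $\one$ with $\lambda$ added to $2r$ coordinates. By convexity,
\[
F(w)-F(\one)\ge2r\lambda\,\gen(\cA,\cD)\ge m\lambda\,\gen(\cA,\cD).
\]
Averaging over $\sigma$, with $\E_\sigma m=\theta n\ge n/4$, completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
The first claim follows by applying \eqref{eq:set} to $Z$, then to each $Z^\sigma$, and so on.

Let $M_j$ be the size of the image of a composition of $j$ maps, with $M_0=n$. By symmetry, $1-\theta_j=\E M_j/n$. By Bonferroni's inequality, a uniform map sends a set of size $x\le n$ to a set of expected size
\[
n\big(1-(1-1/n)^x\big)\le x-\frac1n\binom x2+\frac1{n^2}\binom x3\le x-\frac{(x-1)^2}{3n}.
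\]
Put $y_j=(\E M_j-1)/n$. Jensen's inequality gives $y_{j+1}\le y_j-y_j^2/3$. Since $y_0\le1$, induction gives $y_j\le3/(j+3)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Fix $Z$ and induct on $k$. The case $k=0$ is trivial. Condition on $h_{<k}$, which fixes all the costs. Lemma~\ref{lem:forms}(iii) gives
\[
\E_{h_k}\big[e^{-c_k}\,\G_\sigma f_\sigma(h_{<k},h_k)\big]\le\G_\sigma\,g_\sigma(h_{<k}),
\qquad g_\sigma(h_{<k})=\E f_\sigma\big(h_{<k},\cW_k(Z^\sigma)\big).
\]
Multiply by $e^{-(c_1+\dots+c_{k-1})}$ and apply the induction hypothesis to the bounded functions $g_\sigma$. This proves \eqref{eq:comp}. For the last claim, take $\cW_t=\cA_t$, $c_t=n\,\bp(\cA_t)$ and $f_\sigma=\one_H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
We may assume that $v$ is bounded above and away from zero. Otherwise, replace it by $(1-\eta)\min(v,1/\eta)+\eta$ and apply Fatou's lemma as $\eta\downarrow0$.

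For fixed $h$, let $v_i=\E_Z[v(h,Z)\mid z_1,\dots,z_i]$. Then $v_n=v$ and $v_0\le1$. Define
\[
f_\sigma(h,Z)=\prod_{i\notin\sigma([n])}\frac{v_i}{v_{i-1}} .
\]
Each index is missed with probability $\theta$, so $\G_\sigma f_\sigma=(v_n/v_0)^\theta\ge v^\theta$. For every $Z$, \eqref{eq:comp} and the AM--GM inequality give
\begin{equation}\label{eq:step}
\E_{h\sim\cA(Z)}\big[e^{-c(Z,h)}v(h,Z)^\theta\big]\le\E_\sigma\,\E_{h\sim\cW(Z^\sigma)}f_\sigma(h,Z).
\end{equation}

Fix $\sigma$ and the records with indices in $\sigma([n])$. This fixes the law of $\cW(Z^\sigma)$, so on the right of \eqref{eq:step} we may also fix $h$. Integrate out the missed records in decreasing order of index. When $z_i$ is integrated, the only remaining factor that depends on it is $v_i/v_{i-1}$, and by independence this factor integrates to $1$. So the right side of \eqref{eq:step} has expectation $1$ over $Z$, which proves \eqref{eq:transfer}.

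This argument and Lemma~\ref{lem:forms} apply to any law of $\sigma$ under which all indices are missed with the same probability. The last claim therefore follows from Lemma~\ref{lem:group}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
One direction is \eqref{eq:identity}. For the other, fix $h_0$ and let $u_h(Z)=\log(p(h|Z)/p(h_0|Z))$. The hypothesis gives $u_h(Z)=\E_\sigma u_h(Z^\sigma)$, and this identity can be iterated. In the proof of Lemma~\ref{lem:group} we saw that $\E M_j\to1$. So the $j$-fold resample is of the form $(z_i,\dots,z_i)$ with probability tending to $1$, where $i$ is uniform by symmetry. Only finitely many data sets can be reached from $Z$, and hence
\[
u_h(Z)=\frac1n\sum_{i=1}^nu_h(z_i,\dots,z_i).
\]
Thus $\cA$ is a MaxEnt mechanism with $\ell(z,h)=-u_h(z,\dots,z)/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:info}]
For a bounded function $\phi$, let $v(h,Z)=e^{\phi(h,Z)}/\E_{\tilde Z}\,e^{\phi(h,\tilde Z)}$. Two applications of Jensen's inequality and \eqref{eq:transfer} give
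\[
\E\phi(h,Z)-\log\E\,e^{\phi(h,\tilde Z)}\le\E\log v(h,Z)\le n\epsilon/\theta .
\]
By the Donsker--Varadhan formula, the supremum of the left side over $\phi$ is $I(Z;h)$.

In particular, the joint law has a density $\iota$ with respect to the product of its marginals. After a change on a null set of $h$, we have $\E_{\tilde Z}\,\iota(h,\tilde Z)=1$ for all $h$. Let $\kappa=4(n\epsilon+\log(1/\beta))$. Applying \eqref{eq:transfer} to $v=\iota$ gives $\P(\iota(h,Z)>e^\kappa)\le e^{n\epsilon-\theta\kappa}\le\beta$. Now split any event $O$ according to whether $\iota\le e^\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
For the first claim, let the witness be uniform on the outputs. For the second, let $p_y=\P(\cA(Z)=y)$ and $m=\lfloor n/w\rfloor$. The witness applies the function to $m$ disjoint blocks of $w$ records of its input. It counts the number $N_y$ of blocks that give $y$, and outputs $y$ with probability $(N_y+1)/(m+r)$. On input $Z^\sigma$, the count $N_y$ is $\mathrm{Binomial}(m,p_y)$. For $p_y>0$, the geometric mean is at least the harmonic mean, so
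\[
\G_\sigma(N_y+1)\ge\Big(\E_\sigma\frac1{N_y+1}\Big)^{-1}=\frac{(m+1)p_y}{1-(1-p_y)^{m+1}}\ge(m+1)p_y .
\]
Thus Lemma~\ref{lem:forms}(ii) holds with $c=\log\frac{m+r}{m+1}\le\frac{r-1}{m+1}\le\frac{w(r-1)}n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(a) Let $k=\lceil\log_2(n+1)\rceil$ and $\gamma=2\log(4k)$, and let $\bar z$ be the sample mean. Under any $\cD$, the threshold test \eqref{eq:threshold} has generalization error
\[
\gamma\,\E[h(\bar z-\E\bar z)]\le\tfrac\gamma2\,\E|\bar z-\E\bar z|\le\frac{\gamma}{4\sqrt n}.
\]
On every $Z$, it reports the sign of $\sum_iz_i-a$ with error probability at most $e^{-\gamma/2}=1/(4k)$. Binary search with at most $k$ tests therefore finds $\sum_iz_i$ with probability at least $3/4$, while $k\gamma/(4\sqrt n)\to0$. If $z'\ne z_1$, the transcripts on $Z$ and $Z'$ are at total variation distance at least $1/2$. By Pinsker's inequality their KL divergence is at least $1/2$. For uniform data, $z'\ne z_1$ has probability $1/2$.

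\smallskip
Parts (b) and (c) share their first round. Let $n$ be large, $\cZ=[n^3]$ and $m=\lceil6\log n\rceil$. The MaxEnt mechanism $\cA$ outputs an $m$-element set $T\subseteq\cZ$, with uniform prior and loss $-4\log n\cdot\one\{z\in T\}$. Its output has entropy $O(\log^2n)$. For every $\cD$,
\[
\gen(\cA,\cD)\le4\log n\cdot\sqrt m\;\E\|\hat\cD_Z-\cD\|_2\le4\log n\sqrt{m/n}=o(1),
\]
and by \eqref{eq:wlf} this also bounds its On-Average KL-Privacy.

Say that $Z$ \emph{matches} $T$ if each element of $T$ occurs exactly once in $Z$. Uniform data have distinct records with probability $1-O(1/n)$. In that case, the sets $T$ with $j$ elements outside $Z$ have total weight at most $n^{3j}n^{-4j}$ times that of the sets inside $Z$. So with probability $1-O(1/n)$, the records are distinct and $Z$ matches the output of $\cA$.

On the other hand, fix $T$ and any $\cD$, and let $\rho=\cD(T)$. By the AM--GM inequality, and then maximizing over $\rho$ at $\rho=m/n$,
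\begin{equation}\label{eq:match}
\P(Z\text{ matches }T)\le(n\rho/m)^m(1-\rho)^{n-m}\le(1-m/n)^{n-m}\le e^{-m/2}\le n^{-3}.
\end{equation}

(b) If $Z$ matches $T$, the algorithm $\cB_T$ outputs $Z$ in sorted order with probability $1-1/n$. In all other cases it outputs a uniform element of $\cZ^n$. Every output has probability at least $n^{-3n-1}$. So $\KL(\cB_T(Z)\|\cB_T(Z'))$ is at most $(3n+1)\log n$, and it is zero unless $Z$ or $Z'$ matches $T$. By \eqref{eq:match}, its expectation is $o(1)$ under every $\cD$. After $\cA$, the algorithm $\cB_T$ publishes uniform data with probability $1-O(1/n)$.

(c) The MaxEnt mechanism $\cB_T'$ outputs either an $n$-element set $S\subseteq\cZ$ or a pair $(x,s)\in T\times\{\pm1\}$. Its prior is counting measure and its loss is
\[
\ell(z,S)=n^2\big(\one\{z\notin S\}-1/n\big),\qquad
\ell(z,(x,s))=2n^2s\,\big(\one\{z=x\}-1/n\big).
\]
Every set has total loss at least $-n^2$. If $Z$ does not match $T$, some pair has total loss at most $-2n^2$, and a set is output with probability at most $n^{3n}e^{-n^2}$. By \eqref{eq:match}, under every $\cD$ a set is output with probability at most $2n^{-3}$. The entropy of the output is therefore at most $\log(4m)+6n^{-2}\log n$, which bounds the mutual information. For uniform $\cD$,
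\[
\gen(\cB_T',\cD)\le n^2\cdot2n^{-3}+2n^2\,\P(z_1\in T\text{ or }z'\in T)\le(2+4m)/n=o(1).
\]
Finally, suppose the records are distinct and $Z$ matches $T$. The set of records has total loss $-n^2$, and every other output has total loss at least $0$. So the set of records is output with probability at least $1-(n^{3n}+2m)e^{-n^2}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Aminian} G. Aminian, Y. Bu, L. Toni, M. R. D. Rodrigues and G. W. Wornell. Information-theoretic characterizations of generalization error for the Gibbs algorithm. arXiv:2210.09864, 2022.
\bibitem{BD} R. F. Barber and J. C. Duchi. Privacy and statistical risk: formalisms and minimax bounds. arXiv preprint, 2014.
\bibitem{BMNSY} R. Bassily, S. Moran, I. Nachum, J. Shafer and A. Yehudayoff. Learners that use little information. \emph{ALT}, 2018. arXiv:1710.05233.
\bibitem{BNSSSU} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
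\bibitem{Blanc} G. Blanc. Subsampling suffices for adaptive data analysis. \emph{STOC}, 2023. Full version, arXiv:2302.08661.
\bibitem{DFHPRR1} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015. arXiv:1411.2664.
\bibitem{DFHPRR2} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015. arXiv:1506.02629.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{Efron} B. Efron. Estimating the error rate of a prediction rule: improvement on cross-validation. \emph{Journal of the American Statistical Association}, 78, 1983.
\bibitem{FS} V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. \emph{COLT}, 2018. arXiv:1712.07196.
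\bibitem{Finner} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 20, 1992.
\bibitem{LS19} K. Ligett and M. Shenfeld. A necessary and sufficient stability notion for adaptive generalization. \emph{NeurIPS}, 2019. arXiv:1906.00930.
\bibitem{Negrea} J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti and D. M. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. \emph{NeurIPS}, 2019.
\bibitem{NSSSU} K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. The limits of post-selection generalization. \emph{NeurIPS}, 2018. arXiv:1806.06100.
\bibitem{RRST} R. Rogers, A. Roth, A. Smith and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. \emph{FOCS}, 2016. arXiv:1604.03924.
\bibitem{RZ} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
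\bibitem{SL23} M. Shenfeld and K. Ligett. Generalization in the face of adaptivity: a Bayesian perspective. \emph{NeurIPS}, 2023. arXiv:2106.10761.
\bibitem{WLF} Y.-X. Wang, J. Lei and S. E. Fienberg. On-Average KL-Privacy and its equivalence to generalization for max-entropy mechanisms. \emph{Privacy in Statistical Databases}, 2016. arXiv:1605.02277.
\bibitem{XR} A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017. arXiv:1705.07809.
\end{thebibliography}

\end{document}
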